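\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf The Price of Committing to Risky Package Deliveries\\ One Epoch at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of $m$ identical robots delivers packages over $K$ epochs. The same packages are requested in every epoch, each delivery independently destroys its robot with a known probability, and the fleet is never replenished. A committed dispatcher fixes every robot's delivery list at the start of each epoch, whereas a reactive dispatcher may reassign packages after every delivery. We ask what fraction of the optimal expected reward is lost through commitment, in the worst case over all package sets. We prove that this fraction is $(\ln\min\{m,K\}+o(\ln K))/(2K)$ as $K\to\infty$, uniformly in $m$. This determines the leading term whenever $m$ is at least a fixed positive power of $K$. For every fixed $K$, we find the exact limit of the fraction as $m\to\infty$. We also show that $m-1$ extra epochs always make up for commitment, and that fewer may not.
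\end{abstract}

\section{INTRODUCTION}

Drones that carry supplies into a disaster area or a contested region are sometimes lost. When this happens, the remaining work of the lost drone could be passed to the others at once. Doing so requires monitoring, communication and packages that have not been set aside for a particular vehicle. It is simpler to give each drone a list in the morning and count the survivors in the evening. An operator choosing between these arrangements needs to know how much the simpler one can lose.

Wilson, Hudack and Sundaram \cite{WHS} introduced a model in which one agent faces the same risky deliveries in each of $K$ epochs and receives one list per epoch. They solved it by sorting the packages by a reward-to-risk ratio. For one agent a fixed list loses nothing, because the first failure ends the mission. For several agents and one epoch, choosing the lists is the unreliable jobs problem, which is NP-hard \cite{ADPS} and has a $0.8531$-approximation relative to the best lists \cite{AL}. That case is also a form of hiring with parallel offers \cite{PGR}. The closest earlier result to ours is due to Epstein and Ma \cite{EM}, who showed that fixed parallel lists earn at least a $1-1/e$ fraction of the fully sequential optimum. Limited opportunities to replan have been studied for other objectives, including makespan \cite{SS} and top-$k$ selection \cite{Zhang}.

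In this paper, we give the dispatcher of \cite{WHS} a fleet of $m$ identical agents, keeping the independent failures and the identical epochs. We study the worst-case fraction $\pi(m,K)$ of the reward that is lost by fixing the lists for an epoch. Our main result is that
\[
\pi(m,K)=\frac{\ln\min\{m,K\}+o(\ln K)}{2K}
\]
as $K\to\infty$, uniformly in $m$. When $m=K^{o(1)}$, this formula only says that $\pi=o(\ln K/K)$. We also compute $\lim_{m\to\infty}\pi(m,K)$ for every $K$. Finally, in the spirit of competition complexity \cite{BCDV}, we show that the worst-case number of extra epochs needed to remove the loss is exactly $m-1$.

Two features separate these results from earlier ones. First, we know of no previous bound on this loss that decreases with the number of epochs. The decrease depends on the packages recurring, since otherwise all of them could fall in one epoch. Second, the linear programming benchmark used in \cite{EM} is too weak for our purpose, as it can exceed even the reactive optimum by a fraction of order $m^{-1/2}$. Sharper regret bounds are known for related selection problems \cite{AG,Bray,VB}, but their constants depend on the distribution of values. We therefore compare directly with the optimal reactive dispatcher, which we imitate by making the doubtful deliveries one trial in advance. Storing outcomes for a simulated sequential algorithm is an idea we take from work on bandits with delayed feedback \cite{JGS}.

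\section{Problem Formulation}

A depot holds packages $1,\ldots,n$ at the start of each of $K$ epochs, and each package can be attempted at most once per epoch. As in \cite{WHS}, an agent attempting package $i$ survives each of the two legs of the trip with probability $\rho_i<1$, independently of everything else. It earns $r_i\ge0$ on completing the first leg. A failure costs $\theta\ge 0$ and removes the agent permanently. There are $m$ agents initially. We compare two ways of maximizing the expected total reward, net of failure costs.

\begin{problem}[Committed Delivery]
At the start of each epoch, assign disjoint ordered lists of packages to the surviving agents. Each agent follows its list until it finishes or fails. The outcomes are observed at the end of the epoch.
\end{problem}

\begin{problem}[Reactive Delivery]
Choose the attempts one at a time, observing each outcome before making the next choice.
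\end{problem}

Let $W_k(s)$ and $U_k(s)$ be the optimal committed and reactive values with $k$ epochs and $s$ agents left. Both are zero if $k=0$ or $s\le0$, both are non-decreasing in $k$ and $s$, and $W_k(s)\le U_k(s)$. Each problem is a finite Markov decision process, so allowing randomization and memory does not change its value.

\begin{definition}[Price of Commitment]
The price of commitment is
\[
\pi(m,K)\triangleq\sup\left(1-\frac{W_K(m)}{U_K(m)}\right),
\]
where the supremum is over all $n$, $r_i$, $\rho_i$ and $\theta$ with $U_K(m)>0$.
\end{definition}

An attempt at package $i$ is \emph{fatal} with probability $q_i=1-\rho_i^2$. Its expected net reward is $q_iz_i$, where
\[
z_i\triangleq \frac{r_i\rho_i}{1-\rho_i^2}-\theta
\]
is the reward-to-risk ratio of \cite{WHS} minus $\theta$. We call $z_i$ the \emph{value} of the package. Expected rewards can be computed either by crediting $q_iz_i$ for every attempt or by crediting $z_i$ for every fatal attempt, and we use both methods.

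An attempt with $z_i\le 0$ can be replaced without loss by a coin toss that retires the agent with probability $q_i$. We may therefore assume $z_1\ge z_2\ge\cdots\ge0$, and we append packages of value zero whenever a construction needs them.

Let $Q_i=q_1+\cdots+q_i$. Let $\psi$ be the continuous function with $\psi(0)=0$, slope $z_i$ on $(Q_{i-1},Q_i)$, and slope zero after the last package. It is concave and non-decreasing, so $\psi(cu)\le c\psi(u)$ for $c\ge1$. The \emph{prefix of mass $u$} is the random set that contains every $i$ with $Q_i\le u$ and contains the next package $j$ with probability $(u-Q_{j-1})/q_j$. Attempting all of it has expected reward $\psi(u)$.

We use the Chernoff bounds for a sum $X$ of independent Bernoulli variables. With $I(x)=x-1-\ln x$ and $y>0$, they are
\begin{equation}\label{eq:chernoff}
\begin{aligned}
&P(X\ge y)\le e^{-yI(x)} \quad\text{if } \E X\le xy,\ x<1,\\
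&P(X\le y)\le e^{-yI(x)} \quad\text{if } \E X\ge xy,\ x>1,\\
&P(X\le \E X-y)\le e^{-y^2/(2\E X)}.
\end{aligned}
\end{equation}

\section{Optimal Reactive Plans}

Write $\Delta_k(j)=U_k(j)-U_k(j-1)$ for the marginal value of the $j$-th agent. Imagine that the outcomes of an epoch are drawn in advance. Let $Z_1\ge Z_2\ge\cdots$ be the values of the packages that would be fatal, followed by zeros. In effect, the dispatcher is offered these prices for its agents. The first lemma adapts the threshold solution of sequential stochastic assignment \cite{DLR} to this setting.

\begin{lemma}\label{lem:rule}
For $k,j\ge1$, $\Delta_k(j)$ is the expected $j$-th largest element of the multiset $\{Z_l\}_{l\ge1}\cup\{\Delta_{k-1}(l)\}_{l\ge1}$. The function $U_k(s)$ is concave in $s\ge0$ and concave in $k\ge 0$. With $k$ epochs left, the following \textbf{threshold rule} is optimal: consider the packages in index order, and attempt $i$ if the current number of agents $x$ satisfies $x\ge1$ and $z_i>\Delta_{k-1}(x)$.
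\end{lemma}
\begin{proof}
Assume inductively that $\Delta_{k-1}$ is non-negative and non-increasing, and credit the fatal attempts. Even with advance knowledge of this epoch's outcomes, reward plus continuation value is at most
\begin{equation}\label{eq:merge}
\max_{0\le d\le s}\big[Z_1+\cdots+Z_d+U_{k-1}(s-d)\big].
\end{equation}
The increments $Z_d-\Delta_{k-1}(s-d+1)$ are non-increasing in $d$, and the threshold rule takes exactly the positive ones. It therefore attains (\ref{eq:merge}) for every outcome.

Expression (\ref{eq:merge}) is also the sum of the $s$ largest elements of the multiset. This gives the formula for $\Delta_k$, which implies concavity in $s$ and $\Delta_k\ge\Delta_{k-1}$. Consequently
\[
U_k(s)-U_{k-1}(s)=\sum_{d=1}^s\E\big(Z_d-\Delta_{k-1}(s-d+1)\big)^+
\]
is non-increasing in $k$.
\end{proof}

The next lemma is the standard fluid approximation \cite{GvR}.

\begin{lemma}\label{lem:fluid}
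A policy that loses $d$ agents in expectation during $k\ge1$ epochs earns at most $k\psi(d/k)$ in those epochs. For $s\ge1$,
\[
(1-2s^{-1/3})\,k\psi(s/k)\le U_k(s)\le k\psi(s/k).
\]
\end{lemma}
\begin{proof}
Suppose package $i$ is attempted $kx_i$ times in expectation. Then $x_i\le1$ and $\sum q_ix_i=d/k$, so $\sum q_iz_ix_i\le\psi(d/k)$. This proves both upper bounds.

For the lower bound, select the prefix of mass $(1-s^{-1/3})s/k$ in each epoch, and attempt it while agents remain. A selected package is missed only if at least $s$ earlier selections are fatal. Their number has mean at most $s-s^{2/3}$ and variance at most $s$, so this has probability at most $s^{-1/3}$.
\end{proof}

We also need to bound the cost of wrongly skipping a late package or wrongly attempting an early one. Let $N_k(i)$ be the number of fatal outcomes in $k$ independent trials of each of the packages $1,\ldots,i$. Its mean is $kQ_i$.

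\begin{lemma}\label{lem:tails}
For all $k\ge0$, all $i$ and every integer $y$,
\begin{align}
\sum_{1\le j\le y}(z_i-\Delta_k(j))^+&\le y^+z_i\,P(N_k(i)<y),\label{eq:skip}\\
\sum_{j>y^+}(\Delta_k(j)-z_i)^+&\le k\psi(Q_{i-1})P(N_k(i-1)\ge y).\label{eq:force}
\end{align}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:rule} and induction, every $\Delta_k(j)$ is non-decreasing in the package values. Lower the first $i$ values to $z_i$ and the rest to zero. The optimum with $j$ agents becomes $z_i\E\min\{N_k(i),j\}$. Hence $\Delta_k(j)\ge z_iP(N_k(i)\ge j)$, which gives (\ref{eq:skip}).

Now use primes for the instance with values $(z_l-z_i)^+$. The same induction gives $\Delta_k(j)\le z_i+\Delta'_k(j)$. The left side of (\ref{eq:force}) is thus at most $U'_k(\infty)-U'_k(y)$, where $U'_k(\infty)\le k\psi(Q_{i-1})$ is the reward for attempting every package $l<i$ in every epoch. If we try to do this with $y^+$ agents, each attempt is missed with probability at most $P(N_k(i-1)\ge y)$.
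\end{proof}

\section{Committed Package Delivery Plans}

\subsection{Extra Epochs}

We first ask how much extra time makes up for commitment completely.

\begin{theorem}\label{thm:extra}
For all $m,K\ge1$, every instance has $W_{K+m-1}(m)\ge U_K(m)$. For all $m\ge2$ and $K\ge1$, some instance has $W_{K+m-2}(m)<U_K(m)$.
\end{theorem}
\begin{proof}
Simulate the threshold rule, sending out one agent per real epoch. Its list contains the packages that the rule would attempt in the rest of the simulated epoch if none were fatal. If the agent fails, resume the same simulated epoch in the next real epoch. Every real epoch completes a simulated epoch or loses an agent, so the simulation ends within $K+m-1$ real epochs.

For the second claim, let every $q_i=1/2$, and put $b=2^{1-1/(2m)}$ and $T=b^{n_1+1}$. There are $n_0$ \emph{free} packages of value $T$, and $n_1$ further packages with values $T-b^j$ for $1\le j\le n_1$. The reward is $mT$ minus a cost. An agent costs nothing if lost on a free package, $b^j$ if lost on the $j$-th further package, and $T$ if it survives the mission.

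A reactive dispatcher can attempt the free packages in all $K$ epochs, and then the further packages at the end of the last epoch. Let $H$ be the time of the $m$-th head in fair coin tosses. The expected cost is at most
\[
P\big(\mathrm{Bin}(Kn_0,\tfrac12)<m\big)\cdot m\,\E b^H.
\]
The first factor is at most $m(Kn_0)^m2^{-Kn_0}$, and $\E b^H=(b/(2-b))^m$. We can therefore fix $n_0$ so that this cost is below $2^{-(K-1)n_0}$ for every $n_1$.

Let $\Gamma_k(s)=sT-W_k(s)$ be the optimal committed cost. We claim that $\Gamma_k(s)\to\infty$ as $n_1\to\infty$ whenever $k<s\le m$. This is clear for $k=0$. For $k\ge1$, fix $v$ and any lists, and set aside the agent holding the most of the first $n_0+v$ packages. The other agents hold at most $(1-1/m)(n_0+v)$ of them. If none of those is fatal, then either an agent is lost at cost at least $b^v$, or at least $s-1$ agents survive. Thus
\[
\Gamma_k(s)\ge\frac{\min\{b^v,\Gamma_{k-1}(s-1),\Gamma_{k-1}(s)\}}{2^{(1-1/m)(n_0+v)}}.
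\]
By induction, $\liminf\Gamma_k(s)\ge2^{v/(2m)-n_0}$. Since $v$ is arbitrary, the claim follows.

Choose $n_1$ with $\Gamma_{m-1}(m)\ge1$, and allow $K+m-2$ epochs. With probability $2^{-(K-1)n_0}$, no free package is fatal in the first $K-1$ epochs. In that event, either a cost of at least one has been paid, or $m$ agents remain with $m-1$ epochs left. The committed cost is therefore at least $2^{-(K-1)n_0}$.
\end{proof}

Concavity of $U_k$ in $k$ gives a first bound on the price.

\begin{corollary}\label{cor:small}
For all $m,K\ge1$, $\pi(m,K)\le(m-1)/K$.
\end{corollary}

\subsection{Large Fleets}

To \emph{deal} a set of packages is to give each one to an independent, uniformly chosen surviving agent, and to sort each list by index.

\begin{lemma}\label{lem:deal}
Select the packages independently with probabilities $x_i$, and put $p_i=x_iq_i$. If $\sum p_i\le u$, then dealing the selection to $s\ge1$ agents earns at least $(1-\frac{u}{2s})\sum p_iz_i$.
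\end{lemma}
\begin{proof}
A selected package $i$ is missed with probability at most $\sum_{j<i}p_j/s$. The missed reward is at most
\[
\frac1s\sum_{j<i}p_ip_jz_i\le\frac1s\sum_{j<i}p_ip_j\frac{z_i+z_j}{2}\le\frac{u}{2s}\sum_i p_iz_i.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:large}
Fix $K\ge1$, and define $y_0=K$ and $y_{t+1}=y_te^{-1/y_t}$. Then $\lim_{m\to\infty}\pi(m,K)=y_K/K$.
\end{theorem}
\begin{proof}
Let $\lambda=m/K$, and deal the prefix of mass $\lambda$ in every epoch. With $s$ agents and $p_i$ as in Lemma \ref{lem:deal}, an agent is lost on package $i$ with probability $p_i\prod_{j<i}(1-p_j/s)$. Both $z_i$ and this product over $j$ are non-increasing in $i$. By Chebyshev's sum inequality, the expected reward is at least $\psi(\lambda)/\lambda$ times the expected number of losses. If $S$ agents survive the mission, the policy therefore earns at least
\[
K\psi(\lambda)(1-\E S/m)\ge U_K(m)(1-\E S/m).
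\]
For $s$ of order $m$, an agent survives an epoch with probability $\prod(1-p_i/s)=e^{-\lambda/s}+o(1)$. Two given agents both survive with probability $\prod(1-2p_i/s)\le\prod(1-p_i/s)^2$, so the number of survivors has variance at most $s$. By induction, the fleet size after $t$ epochs, divided by $\lambda$, tends to $y_t$ in probability, uniformly over instances. Hence $\E S/m\to y_K/K$.

Conversely, take $n$ packages of value one with a common risk $q$ such that $(1-q)^n=e^{-\lambda}$. By the inequality of arithmetic and geometric means, any lists for $s$ agents leave at least $se^{-\lambda/s}$ survivors in expectation. This function of $s$ is increasing and convex. Jensen's inequality then gives $\E S\ge\lambda y_K$, so $W_K(m)\le m-\lambda y_K$. Lemma \ref{lem:fluid} gives $U_K(m)\ge(1-2m^{-1/3})Knq$, and $Knq\to m$ as $n\to\infty$.
\end{proof}

For $K=1,2,3,4$, the limits are $1/e$ and approximately $0.266$, $0.215$ and $0.182$.

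\subsection{Delivering One Trial Ahead}

We now construct a policy for every fleet size. It works in blocks of $h$ epochs. A block starts with $k\le K$ epochs and $s\ge1$ agents left, and we write $\lambda=s/k$.

\begin{definition}[Admissible Parameters]
Positive numbers $\alpha<1<\beta$, $\delta$ and $\sigma$ are admissible for $s$ if $\beta\delta<\sigma\le1/2$,
\[
\alpha'\triangleq\alpha+(\beta-\alpha)\delta<1<\beta'\triangleq\beta-(\beta-\alpha)\delta,
\]
and each of $I(\alpha')$, $I(\beta')$ and $\sigma I(\beta\delta/\sigma)$ is at least $3\ln K/s$.
\end{definition}

Let $a$ be the first index with $Q_a>\alpha\lambda$, and let $c\ge a$ be the first index with $Q_c\ge\beta\lambda$. Put $u=Q_a$ if $a<c$, and $u=\lambda$ if $a=c$. The \emph{core} is the prefix of mass $u$, drawn afresh in each epoch. The \emph{band} is $B=\{i:a<i<c\}$. Every core package has index at most $a$, and every package outside the core and band has index at least $c$. Moreover,
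\begin{equation}\label{eq:mass}
\alpha\lambda\le u\le u+\sum_{i\in B}q_i\le\beta\lambda.
\end{equation}

Algorithm \ref{alg:block} simulates a reactive dispatcher, the \emph{shadow}, which always attempts the core and applies the threshold rule on the band. The real fleet keeps one outcome in store for each band package. It therefore never has to predict which band packages the shadow will choose. The shadow's counter $x$ is allowed to become negative. If no real agent remains, all outcomes are obtained by tossing coins.

\begin{algorithm}[h]
\SetAlgoLined
\KwIn{$k$, $s$, admissible parameters, and an integer $1\le h\le\delta k$}
Set $x=s$, with no stored outcomes\;
\For{$t=1,\ldots,h$}{
Request the core and every band package that has no stored outcome\;
Deal the requests and run the epoch\;
For each request $i$ that was not attempted, toss a coin that is fatal with probability $q_i$\;
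Store the outcomes of the band requests\;
Decrease $x$ by the number of fatal core outcomes\;
\For{$i\in B$ in index order}{
\If{$x\ge1$ and $z_i>\Delta_{k-t}(x)$}{
Use up the stored outcome of $i$, and decrease $x$ by one if it is fatal\;}}}
Keep $S=(s-\text{number of fatal requests})^+$ agents and retire the others\;
\caption{One Block of Committed Plans}
\label{alg:block}
\end{algorithm}

Whether a request is attempted depends only on the deal and on other outcomes. We may thus regard the successive outcomes of each band package as an infinite sequence of independent coins drawn in advance. Let $X_t^-$ count the fatal core outcomes in the first $t$ epochs. Let $X_t^+$ count these together with the fatal outcomes among the first $t$ coins of every band package. Both are sums of independent Bernoulli variables, and by (\ref{eq:mass}) their means lie in $[\alpha\lambda t,\beta\lambda t]$.

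\begin{lemma}\label{lem:block}
Let $R$ be the reward earned by Algorithm \ref{alg:block}. Then $S\le(s-X_h^-)^+$, and
\begin{multline}\label{eq:block}
U_k(s)-\E[R+U_{k-h}(S)]\\
\le\psi(\lambda)\left[\frac{\beta^2}{2(1-\sigma)}\frac hk+2(\beta-\alpha)+\frac4K\right].
\end{multline}
\end{lemma}
\begin{proof}
The first claim is immediate. Put $\Phi=k\psi(\lambda)$, so that $U_k(s)\le\Phi$. The counter $x_t$ after $t$ epochs satisfies
\[
s-X_t^+\le x_t\le s-X_t^-,
\]
and at least $s-X_t^+$ real agents are then alive. By (\ref{eq:chernoff}) and admissibility,
\begin{equation}\label{eq:good}
P(X_h^+\ge\sigma s)\le K^{-3}.
\end{equation}
We bound three losses.

\emph{The shadow departs from the threshold rule.} As in compensated coupling \cite{VB}, we charge each departure against the optimal continuation value. The shadow's decisions depend only on coins it has used, so the unused coins are fresh given its history.

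Consider epoch $t$, and write $x=x_{t-1}$, $y=x_t$ and $\Delta=\Delta_{k-t}$. If $x\le0$, there is no shortfall, since $U_{k-t+1}(x)=0$. Suppose $x\ge1$. The shadow attempts an initial segment of the packages, so it collects $Z_1,\ldots,Z_D$ with $D=x-y$. On the same outcomes, the threshold rule would collect $Z_1,\ldots,Z_{D^*}$ for some $D^*\le x$.

If $D<D^*$, the shadow skipped the package of value $Z_{D+1}$ although it passed the threshold test. That package lies outside the core and band, so $Z_{D+1}\le z_c$. The shortfall relative to (\ref{eq:merge}) is at most $\sum_{1\le j\le y}(z_c-\Delta(j))^+$.

If $D>D^*$, the packages of values $Z_d$ with $D^*<d\le D$ failed the test. They lie in the core, so $Z_d\ge z_a$. Those with $d>x$ only add reward. The shortfall is at most $\sum_{j>y^+}(\Delta(j)-z_a)^+$.

We have $sz_c\le\Phi$ because $Q_c\ge\lambda$, and $k\psi(Q_{a-1})\le\Phi$ because $Q_{a-1}\le\lambda$. By Lemma \ref{lem:tails}, the expected shortfall in epoch $t$ is at most $\Phi$ times
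\[
P\big(N_{k-t}(c)+X_t^-<s\big)+P\big(N_{k-t}(a-1)+X_t^+\ge s\big),
\]
where the variables $N$ are independent of $X_t^\pm$. Since $t\le\delta k$, the first sum has mean at least $\beta's$ and the second has mean at most $\alpha's$. Each probability is thus at most $K^{-3}$. Summing over $t$, the shadow's reward $\widetilde R$ satisfies
\begin{equation}\label{eq:one}
U_k(s)-\E[\widetilde R+U_{k-h}(x_h)]\le2\psi(\lambda)/K.
\end{equation}

\emph{Some requests are not attempted.} Credit $q_iz_i$ for every request of package $i$. Every trial used by the shadow was requested, so the expected total credit is at least $\E\widetilde R$. Given the past, one epoch's requests have mass at most $\beta\lambda$ and expected credit at most $\beta\psi(\lambda)$. When at least $(1-\sigma)s$ agents are alive, Lemma \ref{lem:deal} shows that at most a fraction $\beta/(2(1-\sigma)k)$ of this credit is missed. Using (\ref{eq:good}) and $h\beta\le K$ for the other case,
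\begin{equation}\label{eq:two}
\E\widetilde R-\E R\le\psi(\lambda)\left[\frac{\beta^2}{2(1-\sigma)}\frac hk+\frac1K\right].
\end{equation}

\emph{Some stored outcomes are never used.} Let $Y$ count the band packages whose first unused coin is fatal at the end of the block. Then $S\ge x_h-Y$. Given the shadow's history, $Y$ has mean $\sum_{i\in B}q_i\le(\beta-\alpha)\lambda$. If $x_h\ge s/2$, concavity in the number of agents gives
\[
U_{k-h}(x_h)-U_{k-h}(S)\le 2Y\Phi/s.
\]
Otherwise this difference is at most $\Phi$, and (\ref{eq:good}) applies. Hence
\begin{equation}\label{eq:three}
\E[U_{k-h}(x_h)-U_{k-h}(S)]\le\psi(\lambda)\left[2(\beta-\alpha)+\tfrac1K\right].
\end{equation}
Adding (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}) proves (\ref{eq:block}).
\end{proof}

Next we join the blocks together. Fix $0<\varepsilon\le1/16$, and reserve $L=\lceil\varepsilon\ln K\rceil$ epochs for the last few agents. For $1\le k\le K$, define
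\[
G(k,s)=\big(U_k(s)-W_{k+L}(s)\big)^+.
\]
Theorem \ref{thm:extra} gives $G(k,s)=0$ for $s\le L$, and Lemma \ref{lem:fluid} gives $G(k,s)\le k\psi(s/k)$. If $\ell$ denotes the right side of (\ref{eq:block}), running one block shows that
\begin{equation}\label{eq:rec}
G(k,s)\le\ell+\E\,G(k-h,S).
\end{equation}
Fleets of logarithmic size need a wide band, but they incur only a bounded total loss.

\begin{lemma}\label{lem:mid}
Fix $M>0$. There are $C$ and $K_0$, depending only on $\varepsilon$ and $M$, such that $G(k,s)\le C\psi(s/k)$ whenever $K\ge K_0$, $1\le k\le K$ and $0\le s\le M\ln K$.
\end{lemma}
\begin{proof}
Choose $\alpha\le1/4$ with $I(2\alpha)\ge6/\varepsilon$, and $\beta>2$ with $I(\beta/2)\ge3/\varepsilon$. Put $\delta=\alpha/\beta$ and $\sigma=1/2$. Since $\alpha'\le2\alpha$ and $\beta'\ge\beta/2$, these parameters are admissible for every $s>L$.

If $k<1/\delta$, then $G(k,s)\le\psi(s/k)/\delta$. For $k\ge1/\delta$ and $s>L$, take $h=\lfloor\delta k\rfloor\ge\delta k/2$. Then $\ell\le C_0\psi(s/k)$ for a constant $C_0\ge1/\delta$, and $\psi(S/(k-h))\le2\psi(s/k)$. Put $\kappa=\alpha\delta/4$. As $\E X_h^-\ge2\kappa s$, Chebyshev's inequality gives $S\le(1-\kappa)s$ with probability at least $3/4$ once $K$ is large.

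Let $A_j\le K$ be the maximum of $G(k,s)/\psi(s/k)$ over $1\le k\le K$ and $1\le s\le L(1-\kappa)^{-j}$. Then $A_0=0$, and (\ref{eq:rec}) yields
\[
A_j\le C_0+2A_{j-1}+\tfrac12A_j.
\]
Thus $A_j\le2C_0+4A_{j-1}$. An index $j$ depending only on $\varepsilon$ and $M$ covers all $s\le M\ln K$.
\end{proof}

From now on let $\mu=\min\{m,K\}$. The notation $O(\cdot)$ hides absolute constants unless it has a subscript.

\begin{lemma}\label{lem:upper}
If $K$ is sufficiently large in terms of $\varepsilon$, then for every $m$,
\[
K\pi(m,K)\le\tfrac12\ln\mu+O(\varepsilon\ln K).
\]
\end{lemma}
\begin{proof}
By Corollary \ref{cor:small} we may assume $m>L$. Put $M=49/\varepsilon^4$. In a state with $s>M\ln K$ and $k\ge1/\varepsilon$, let $\eta=7\sqrt{\ln K/s}\le\varepsilon^2$ and use
\[
\alpha=1-\eta,\quad\beta=1+\eta,\quad\delta=\varepsilon,\quad\sigma=2\beta\varepsilon,
\]
with $h=\lfloor\varepsilon k\rfloor$. These parameters are admissible, because $\alpha'\le1-\eta/2$, $\beta'\ge1+\eta/2$, $I(1\pm\eta/2)\ge\eta^2/12$ and $\sigma I(1/2)\ge\varepsilon/3$. Since $h/k\ge\varepsilon/2$, for large $K$ we have
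\begin{equation}\label{eq:ell}
\ell\le\big(\tfrac12+O(\varepsilon)\big)\frac hk\,\psi(s/k).
\end{equation}

Call the block \emph{regular} if $X_h^-\ge\alpha\lambda h-\eta s$. As $\E X_h^-\le s$, this fails with probability at most $e^{-\eta^2s/2}\le K^{-3}$. A regular block has $S\le s-\lambda h+2\eta s$, and therefore
\begin{equation}\label{eq:regular}
S\le\Big(1-\frac\varepsilon4\Big)s,\qquad\frac{S}{k-h}\le(1+3\eta)\frac sk.
\end{equation}

Start from $(k,s)=(K-L,m)$, and put $\lambda_0=m/(K-L)$. Run such blocks until one is irregular, or $k<1/\varepsilon$, or $s\le M\ln K$. By (\ref{eq:regular}), successive values of $\eta$ grow by a factor of at least $(1-\varepsilon/4)^{-1/2}$. None exceeds $\varepsilon^2$, so their sum is at most $8\varepsilon$. Every state reached through regular blocks thus satisfies
\[
s/k\le e^{24\varepsilon}\lambda_0,\qquad\psi(s/k)\le\psi^*\triangleq e^{24\varepsilon}\psi(\lambda_0).
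\]
In particular, for large $K$ every block starts with $k\ge se^{-24\varepsilon}/\lambda_0\ge2K/m$ and with $k\ge2$. It therefore ends with $k-h\ge K/\mu$. Since $h/k\le\ln(k/(k-h))$, the ratios $h/k$ of all the blocks sum to at most $\ln\mu$.

If no block is irregular, the final state has $G\le O_\varepsilon(\psi^*)$, by Lemma \ref{lem:mid} or because $k<1/\varepsilon$. An irregular block occurs with probability at most $K^{-2}$, and then $G\le U_{K-L}(m)\le K\psi^*$. Iterating (\ref{eq:rec}) with (\ref{eq:ell}) gives
\[
G(K-L,m)\le\psi^*\big[(\tfrac12+O(\varepsilon))\ln\mu+O_\varepsilon(1)\big].
\]
Because $m>L$, Lemma \ref{lem:fluid} gives $\psi^*\le(1+O(\varepsilon))U_K(m)/K$ for large $K$. Finally, concavity in the number of epochs gives
\[
U_K(m)-W_K(m)\le\frac LK\,U_K(m)+G(K-L,m).
\]
Combining these three bounds proves the lemma.
\end{proof}

\subsection{A Matching Instance}

In the instance below, most useful packages have value one. The remaining packages force every good policy to use up its fleet at a steady rate. With $k$ epochs left, about a $1/(2k)$ fraction of the valuable packages then goes unattempted.

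\begin{lemma}\label{lem:lower}
Fix $0<w<1/10$. If $\mu$ is sufficiently large in terms of $w$, then $K\pi(m,K)\ge(\frac12-O(w))\ln\mu$.
\end{lemma}
\begin{proof}
Put $\lambda=m/K$. For real $x$, define
\[
f(x)=\min\Big\{1,\Big(w+\frac{\lambda-x}{w\lambda}\Big)^{+}\Big\},\qquad\Psi(x)=\int_0^xf.
\]
The function $\Psi$ is concave and non-decreasing. It is constant beyond $2\lambda$ and never exceeds $2\lambda$. Take $n$ packages with common risk $q=2\lambda/n$, where $z_i$ is the average of $f$ over $[(i-1)q,iq]$. Then $\Psi-q\le\psi\le\Psi$ on $[0,\infty)$. We take $n$ large after fixing $m$ and $K$.

\emph{The committed optimum is close to the fluid bound.} We use a re-solving argument, as in \cite{Jasin}. Let
\[
e_k=\sup_{s\ge0}\,[k\Psi(s/k)-W_k(s)]\le2\lambda k.
\]
For $k\ge2$ and $s\ge1$, deal the prefix of mass $\min\{s/k,2\lambda\}$. By Lemma \ref{lem:deal}, this earns at least $\Psi(s/k)-q-\lambda/k$. At least $s-X$ agents survive, where the number $X$ of fatal selections has mean at most $s/k$ and variance at most $2\lambda$. Since $f$ is $1/(w\lambda)$-Lipschitz,
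\[
\E\,\Psi\Big(\frac{s-X}{k-1}\Big)\ge\Psi\Big(\frac sk\Big)-\frac1{w(k-1)^2}.
\]
Hence $e_k\le e_{k-1}+q+\lambda/k+1/(w(k-1))$. Start from the trivial bound at $k=\lceil K/\mu\rceil$, and use $m/\mu=\max\{1,\lambda\}$ and $q\le1/K$. We obtain $e_K=O_w((m/\mu)\ln\mu)$.

\emph{The fleet shrinks steadily.} Let $S_k$ be the number of agents when $k$ epochs are left under an optimal committed policy. Let
\[
p(x)=\Psi(\lambda)+w(x-\lambda)-\Psi(x)\ge0
\]
be the distance from $\Psi$ to its tangent at $\lambda$. We have $p(x)\ge w^3\lambda/8$ whenever $|x-\lambda|\ge w^2\lambda/2$. Apply Lemma \ref{lem:fluid} separately to the first $K-k$ and the last $k$ epochs, bounding $\Psi$ by its tangent in the first part. This gives
\[
W_K(m)\le K\Psi(\lambda)-k\,\E\,p(S_k/k).
\]
Therefore, for $k\ge k_*\triangleq(K/\mu)\ln^2\mu$ and large $\mu$,
\begin{equation}\label{eq:typical}
P\big(|S_k-\lambda k|>w^2\lambda k/2\big)\le\frac{8e_K}{w^3\lambda k}\le w.
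\end{equation}

\emph{Each typical epoch loses reward.} Let $R_k$ be the policy's reward in the epoch that starts with $k$ epochs left, and put
\[
g_k(s)=U_k(s)-\E[R_k+U_{k-1}(S_{k-1})\mid S_k=s]\ge0.
\]
Telescoping gives $U_K(m)-W_K(m)=\sum_k\E\,g_k(S_k)$.

Suppose $k\ge k_*$ and $|s-\lambda k|\le w^2\lambda k/2$. Both $k$ and $\lambda k$ are at least $\ln^2\mu$. Put $s_0=\lceil(1-w^2)\lambda k\rceil$, and choose $i$ with $Q_{i-1}\le(1-2w^2)\lambda<Q_i$. Then $z_i\to3w$ as $n\to\infty$. By (\ref{eq:force}) and (\ref{eq:chernoff}), there is $c_w>0$ such that, for large $\mu$ and $n$,
\[
\Delta_{k-1}(j)\le z_i+\lambda k\,e^{-c_w\lambda k}\le4w\quad\text{for all }j>s_0.
\]

A reactive dispatcher can execute the committed lists and then, while more than $s_0$ agents are alive, try the unattempted packages of value one. Each additional loss raises reward plus continuation value by at least $1-4w$. Let $N$ count all the packages that would be fatal in this epoch. Let $Y\le N$ count those of value one that the lists leave unattempted. All $Y$ are collected if $N\le d\triangleq s-s_0$. Thus
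\begin{equation}\label{eq:gap}
g_k(s)\ge(1-4w)\big(\E Y-\E[N\mathbf 1_{N>d}]\big).
\end{equation}
For large $\mu$ we have $d\ge w^2\lambda k/3\ge2$. As $N$ is binomial with mean $2\lambda$,
\[
\E[N\mathbf 1_{N>d}]\le2\lambda P(N\ge d)\le2\lambda\Big(\frac{2e\lambda}{d}\Big)^{d}=O_w\Big(\frac{\lambda}{k^2}\Big).
\]

Let $\nu$ be the number of packages of value one, so that $\nu q\to\Lambda\triangleq(1-w+w^2)\lambda$ as $n\to\infty$. An agent holding $l$ of them is lost on one of them with probability at most $1-(1-q)^l$. By concavity in $l$, any lists satisfy
\[
\E Y\ge\nu q-s\big(1-(1-q)^{\nu/s}\big).
\]
As $n\to\infty$, the right side tends to
\[
\Lambda-s(1-e^{-\Lambda/s})\ge\frac{\Lambda^2}{2s}-\frac{\Lambda^3}{6s^2}\ge(1-O(w))\frac{\lambda}{2k}.
\]
So (\ref{eq:gap}) gives $g_k(s)\ge(1-O(w))\lambda/(2k)$. Together with (\ref{eq:typical}), this yields
\[
U_K(m)-W_K(m)\ge(1-O(w))\frac\lambda2\sum_{k_*\le k\le K}\frac1k.
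\]
The sum is at least $\ln\mu-2\ln\ln\mu-1$, and $U_K(m)\le m=\lambda K$. The lemma follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $K_0$ such that, for all $K\ge K_0$ and all $m\ge1$,
\[
\left|\pi(m,K)-\frac{\ln\min\{m,K\}}{2K}\right|\le\varepsilon\,\frac{\ln K}{K}.
\]
In particular, $\sup_m\pi(m,K)\sim\ln K/(2K)$ as $K\to\infty$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:upper} with a smaller $\varepsilon$. Lemma \ref{lem:lower} with a small $w$ gives the lower bound when $\mu$ exceeds a constant $\mu_0(\varepsilon)$. If $\mu\le\mu_0$, then $\frac12\ln\mu\le\varepsilon\ln K$ for large $K$, and $\pi\ge0$ suffices.
\end{proof}

The upper bound does not require solving the NP-hard committed problem. After sorting, the table of $\Delta_k(j)$ takes $O(Kmn)$ arithmetic operations, by evaluating the threshold rule backwards one package at a time. The randomized policy then runs the blocks of Lemma \ref{lem:upper}, followed by those of Lemma \ref{lem:mid}, and sends its last $L$ or fewer agents out one at a time.

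\section{CONCLUSIONS AND FUTURE WORK}

We compared fixing delivery lists for an epoch with reacting to every failure, for identical agents, independent failures and a recurring set of packages. At the worst fleet size, commitment loses a fraction $(1+o(1))\ln K/(2K)$ of the reward. For $m=K^{a+o(1)}$ with $a>0$, the leading term is $\min\{a,1\}\ln K/(2K)$. Removing the loss altogether takes $m-1$ extra epochs in the worst case.

Two questions remain open. We have not determined the leading term when $m=K^{o(1)}$. For a large fixed $m$ and $K\ge m$, our bounds place $K\pi(m,K)$ between roughly $\frac12\ln m$ and $m-1$. We also do not know whether the limit $y_K/K$ in Theorem \ref{thm:large} bounds $\pi(m,K)$ for every finite $m$.

\end{document}
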